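# THE VOLUME COST OF INVERTIBILITY: SHARP WORST-CASE RATES FOR UNIONS OF LATENT-BALL PREDICTION REGIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Several multivariate conformal methods return the image of a latent ball under an invertible map, or a union of a few such images. Lebesgue-contrastive prediction (LECP) uses an unconstrained score instead and credits part of its smaller volume to topological freedom. We determine how large this advantage can be at the population level. Consider a smooth density on $\mathbb R^d$, $d\ge2$, whose highest-density region is compact with a regular contour, and allow $K$ arbitrary bi-Lipschitz maps of distortion at most $D$. We construct a region with the required coverage and excess volume $O(D^{-\lfloor Kd/(K+1)\rfloor})$, with a constant depending on the density. For every $K$ and $d$, we give a density for which this order cannot be improved, whatever the sample size or calibration rule. With one map, holes of middle dimension attain the worst rate, whereas two round modes cost only order $D^{-(d-1)}$. We also show that the error in covering one smooth compact domain while avoiding another either vanishes for large $D$ or decays with an integer exponent, which we characterize.

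## 1 INTRODUCTION

Fix a covariate value, and let $p$ be the conditional density of a response $Y\in\mathbb R^d$. Write $\mu$ for Lebesgue measure and $\pi(E)=\int_Ep\,d\mu$ for coverage. Among regions with $\pi(E)\ge1-\alpha$, the smallest is the highest-density region (HDR) $A=\{p\ge c\}$, where $\pi(A)=1-\alpha$ (Hyndman, 1996). A method confined to a family $\mathcal E$ of regions must pay at least

$$\inf\{\mu(E)-\mu(A):\ E\in\mathcal E,\ \pi(E)\ge1-\alpha\}.\tag{1}$$

For the population target of LECP (Anonymous, 2027), this cost is zero, because $A$ is a sublevel set of the score. That paper reports smaller regions than its flow-based competitors, including a union of three flows, and points to the topological constraints that they impose. Its theory does not quantify the effect.

Topology alone does not make (1) positive when $d\ge2$. Components can be joined by thin tubes, and holes can be opened by thin cuts or closed by thin membranes. These repairs require a badly conditioned map. The relevant question is therefore how fast (1) decreases as the permitted distortion $D$ grows, and how much it helps to use $K$ maps.

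We make three contributions. (1) For smooth densities with a compact regular HDR, the worst-case order of the cost is exactly $D^{-\lfloor Kd/(K+1)\rfloor}$. The lower bound proves that an unconstrained score has an advantage over these families, and the matching construction shows that the advantage can be no larger in order. (2) For each fixed target, the misclassified volume in a bounded window, away from the contour, is either eventually zero or of exact order $D^{-\nu}$ for an integer $\nu$ defined by a separation property. (3) For one map, we find the exact exponent of a standard hole of each dimension. We also show that maps with constant Jacobian cannot attain the general upper bound.

## 2 RELATED WORK

**Latent-ball conformal regions.** CONTRA (Fang et al., 2025) and L-CP (Dheur et al., 2025) calibrate the radius of a latent ball. Super-level-set regression (SLS; Braun et al., 2026) uses unions of volume-preserving flow components and proves that $K$ components represent any $K$ disjoint smooth balls exactly. We quantify the error for targets that cannot be represented exactly. Ohn (2026) gives minimax estimation rates for conformal HDRs without a restriction on their form. The cost studied here remains when $p$ is known.

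**Expressivity of invertible maps.** The closest earlier result is due to Cornish et al. (2020). They prove that bi-Lipschitz constants must diverge when flows approximate a law whose support is not homeomorphic to the latent support, but give no rate. Quantitative lower bounds for generative models use isoperimetry between separated modes (Tanielian et al., 2020; Salmona et al., 2022) or sets carrying too much or too little mass (Verine et al., 2023). Kvalheim & Sontag (2024) show that topological obstructions to autoencoding disappear after a set of small measure is removed. We know of no earlier matching rates for holes of general dimension or for unions of flows.

**Covering manifolds by balls.** Our qualitative tools are classical. The obstruction is the product-of-spheres case of the cup-length bound for Lusternik–Schnirelmann category (James, 1978). The construction adapts cone engulfing (Penrose et al., 1961) and coverings by cells (Luft, 1969). Translating a complex away from a small set follows an idea of Federer & Fleming (1960). Our contribution is the conversion, in both directions, between these qualitative statements and exact powers of the distortion.

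## 3 FLOW REGIONS AND THEIR CONSTRUCTION

### 3.1 Distortion and Separation

Throughout, $d\ge2$, $K\ge1$ and $\alpha\in(0,1)$. A *flow* is a homeomorphism $T:\mathbb R^d\to\mathbb R^d$ such that $T$ and $T^{-1}$ are Lipschitz. Its *distortion* is $\operatorname{Lip}(T)\operatorname{Lip}(T^{-1})$. A *flow region* is a set $T(B)$, where $B$ is the closed unit ball. Distortion is scale invariant, so calibrating the latent radius does not change it.

Let $\mathcal E_K(D)$ consist of the unions of at most $K$ flow regions, each of distortion at most $D$. Write $\Delta_K(D)$ for (1) with $\mathcal E=\mathcal E_K(D)$.

**Definition 1 (Thin sets and separation).** A compact set is *$k$-thin* if it can be covered by $O(r^{-k})$ balls of radius $r$, for $0<r\le1$. A pair $(P,Q)$ of compact sets is *$K$-separable* if some union $E$ of at most $K$ flow regions, of any distortion, satisfies $P\subset\operatorname{int}E$ and $Q\cap E=\varnothing$.

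Compact polyhedra and compact smooth submanifolds of dimension at most $k$ are $k$-thin. Flows preserve both thinness and separability.

### 3.2 Engulfing and Squeezing

Let $\mathcal T$ triangulate a $d$-simplex $\Omega$, and let $\mathcal T'$ be its barycentric subdivision. For $1\le m\le d$, the *dual skeleton* $\Sigma_m$ is the full subcomplex of $\mathcal T'$ spanned by the barycenters of simplices of dimension greater than $d-m$. It has dimension $m-1$.

The construction first makes the region correct near $\Sigma_m$, ignoring errors elsewhere. A map of distortion $O(1/w)$ then compresses all those errors into a set of width $O(w)$ in $m$ directions.

**Algorithm 1** Engulf and squeeze

**Require:** a polyhedral domain $A$, an integer $m\ge1$ with $m\le K(d-m)$, and a width $w$.

1. Triangulate a large simplex with $A$ as a subcomplex, and form $\Sigma_m$.
2. Cover $\Sigma_m\cap A$ by $K$ pieces, each collapsing to a complex of dimension at most $d-m-1$.
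3. Cone off these complexes from a generic point.
4. Thicken the results to $K$ balls whose union agrees with $A$ near $\Sigma_m$.
5. Expand that neighborhood of $\Sigma_m$, preserving $A$, until its complement in the simplex has volume $O(w^m)$.

Step 2 needs $m\le K(d-m)$. The largest such integer is

$$m_K:=\left\lfloor\frac{Kd}{K+1}\right\rfloor.\tag{2}$$

## 4 THEORETICAL ANALYSIS

Positive constants $b$ and $C$ may depend on $d$, $K$, $\alpha$ and the target, but never on $D$. A *domain* is a nonempty compact $d$-dimensional submanifold of $\mathbb R^d$ with boundary. It need not be connected.

**Assumption 1 (Regular contour).** The density $p$ is smooth and tends to zero at infinity. The level $c>0$ is a regular value of $p$, and $A=\{p\ge c\}$ has coverage $1-\alpha$.

Under this assumption, $A$ is a smooth domain. It is a sublevel set of the fixed Lipschitz score $-\log\max(p,c/2)$.

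### 4.1 The Worst-Case Exponent

**Theorem 1 (Sharp excess-volume rate).**

*(i) For every density satisfying Assumption 1 and every $D\ge1$, some $E\in\mathcal E_K(D)$ has*

$$\pi(E)\ge1-\alpha,\qquad\mu(E\triangle A)\le CD^{-m_K}.$$

*In particular, $\Delta_K(D)\le CD^{-m_K}$.*

*(ii) There is a density satisfying Assumption 1 such that, for every $D\ge1$ and every $E\in\mathcal E_K(D)$,*

$$\mu(E)-\mu(A)\ge\frac{\pi(E)-(1-\alpha)}{c}+bD^{-m_K}.\tag{3}$$

*For this density, $\Delta_K(D)\asymp D^{-m_K}$. Its HDR is a tube around a product of $K$ spheres, each of dimension $\lfloor d/(K+1)\rfloor$.*

Inequality (3) is linear in coverage, so it extends to data-dependent regions with only marginal validity.

**Corollary 1 (Every sample size).** *Let $Y$ have the density of Theorem 1(ii) and be independent of $X$. Let $\widehat C$ be fitted and calibrated independently of $(X,Y)$, with values in $\mathcal E_K(D)$. If $\mathbb P\{Y\in\widehat C(X)\}\ge1-\alpha$, then*

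$$\mathbb E\,\mu(\widehat C(X))\ge\mu(A)+bD^{-m_K}.$$

### 4.2 Individual Targets

Let $F$ and $G$ be disjoint smooth domains, the first to be covered and the second to be avoided. Define

$$e_K(D)=\inf_{E\in\mathcal E_K(D)}\{\mu(F\setminus E)+\mu(G\cap E)\}.$$

For an HDR, take regular values $0<c_-<c<c_+$ close to $c$. Let $F=\{p\ge c_+\}$, and let $G$ be the part of $\{p\le c_-\}$ in a large ball. Then $e_K$ measures the errors in that ball outside a band around the contour.

**Theorem 2 (Integer exponents).** *Let $\nu$ be the least integer $k\in\{0,\dots,d\}$ for which some $k$-thin sets $P\subset\operatorname{int}F$ and $Q\subset\operatorname{int}G$ are not $K$-separable. If there is no such integer, then $e_K(D)=0$ for all large $D$. Otherwise,*

$$e_K(D)\asymp D^{-\nu}\qquad\text{and}\qquad\nu\ge m_K.$$

Thus any improvement on an integer rate gains a full power: for an integer $k\ge0$, $e_K(D)=o(D^{-k})$ implies $e_K(D)=O(D^{-k-1})$. For one flow, homology gives explicit exponents for the excess volume itself.

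**Proposition 1 (Cost of a hole).** *Suppose Assumption 1 holds and the reduced homology $\widetilde H_k(A;\mathbb Z/2)$ is nonzero, where $0\le k\le d-1$. Then*

$$\Delta_1(D)\ge bD^{-\max(k,\,d-1-k)}.$$

*This order is exact if $A$ is the image under a flow of the standard thickened $k$-sphere*

$$A^{(k)}=\{u\in\mathbb R^{k+1}:1\le\|u\|_\infty\le2\}\times[-1,1]^{d-k-1}.$$

### 4.3 Constant Jacobians

Algorithm 1 changes volume unevenly. The familiar isoperimetric argument for separated modes shows that this is necessary.

**Proposition 2 (Constant Jacobians are worse).** *Suppose Assumption 1 holds and $A$ has more than $K$ components. Let $E\in\mathcal E_K(D)$ have coverage at least $1-\alpha$, and suppose each of its flows has an almost everywhere constant Jacobian determinant. Then*

$$\mu(E)-\mu(A)\ge bD^{-(d-1)/d}.$$

All proofs are in Appendix A.

## 5 EXAMPLES

**Benchmark dimensions.** Table 1 evaluates (2) in the multivariate response dimensions used to test LECP. Since $m_K\le d-1\le2m_1$, any fixed number of additional flows at most doubles the worst-case exponent.

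Table 1: The exponent $m_K$.

| | $K=1$ | $K=2$ | $K=3$ | $K\ge d-1$ |
|---|---|---|---|---|
| $d=2$ | 1 | 1 | 1 | 1 |
| $d=4$ | 2 | 2 | 3 | 3 |
| $d=8$ | 4 | 5 | 6 | 7 |

**Modes and holes.** Take $d=8$ and one flow. By Proposition 1, two separated round modes cost order $D^{-7}$, and so does a spherical shell. A tube around a round circle costs order $D^{-6}$. A tube around a round three-sphere costs order $D^{-4}$. Counting components therefore misses the most expensive targets.

**Rings.** Let $A$ consist of two disjoint concentric annuli, modelled on the Rings benchmark. Let $P$ be their two core circles. Let $Q$ consist of the center and a circle in the gap between the annuli. A flow region avoiding $Q$ is connected, so it meets at most one core circle. It is also contractible and avoids the center, so it cannot contain that whole circle. Separation therefore needs four flows.

Lemma 1 below and Theorem 1(i) give $\Delta_K(D)\asymp D^{-1}$ for $K\le3$. Four half-annuli represent $A$ exactly. The SLS baseline in the LECP experiments has three components, so it meets this obstruction although the target has only two.

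## 6 CONCLUSIONS

For regular densities, the population advantage of an unconstrained score over $K$ latent balls of distortion $D$ has worst-case order $D^{-\lfloor Kd/(K+1)\rfloor}$. Both bounds come from one correspondence: an approximation exponent records the dimension up to which thin subsets of the target can be separated from thin subsets of its complement.

**Limitations and future work.** The constants are not uniform over densities or dimensions. The upper bound treats one covariate value at a time and permits all bi-Lipschitz maps, so it does not show that a given architecture or optimizer attains the rate. Thresholding the density of a flow with variable Jacobian, as in C-HDR (Dheur et al., 2025), can produce regions outside $\mathcal E_K(D)$ and is not covered. Theorem 2 excludes a band around the contour. For constant Jacobians, we prove only a lower bound.

## A THEORETICAL PROOFS

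### A.1 Notation and preliminary facts

Write $B(y,r)$ for an open ball and $\omega_d=\mu(B)$.

**Excess volume.** Every set $E$ of finite volume satisfies the standard identity

$$c\{\mu(E)-\mu(A)\}=\pi(E)-(1-\alpha)+\int_{E\triangle A}|p-c|\,d\mu.$$

If $F\subset\operatorname{int}A$ and $G\subset A^c$ are compact, Assumption 1 bounds $|p-c|$ away from zero on $F\cup G$. Hence

$$\mu(E)-\mu(A)\ge\frac{\pi(E)-(1-\alpha)}c+b\{\mu(F\setminus E)+\mu(G\cap E)\}.\tag{4}$$

**Piecewise-linear (PL) topology.** We use the following facts from Rourke & Sanderson (1972, Chapters 2–3). Manifolds may have boundary, and $\searrow$ denotes collapse.

- **(F1)** A compact polyhedron $Z$ in a PL $d$-manifold $M$ has arbitrarily small regular neighborhoods in $M$. Each is a compact PL $d$-manifold that collapses to $Z$. A PL $d$-manifold that collapses to a point is a PL ball.
- **(F2)** The closure of the complement of a PL domain in $\mathbb R^d$ is a PL $d$-manifold.
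- **(F3)** Every PL $d$-ball in $\mathbb R^d$ is the image of a simplex under a compactly supported PL homeomorphism. It is therefore a flow region.
- **(F4)** A compact, locally collared subpolyhedron has a collar.
- **(F5)** A cone collapses to its apex, and $Z\times[0,1]\searrow Z\times\{1\}$. If $S$ is a full subcomplex of a finite complex and $t$ sums the barycentric coordinates of its vertices, then $\{t\ge\theta\}\searrow S$ for $0<\theta<1$. If $Z\searrow S$ and $Z\cap Z'\subset S$, then $Z\cup Z'\searrow S\cup Z'$.

**Straightening.** Every smooth domain $A$ is carried onto a PL domain by a flow. Indeed, $A$ has a smooth triangulation $f:|L|\to A$. On suitable subdivisions, its affine interpolant $g$ approximates $f$ and its first derivatives arbitrarily well (Munkres, 1966, §§9–10). Nearby points of $A$ are joined within $A$ by paths of comparable length. We can therefore make $u=g\circ f^{-1}-\mathrm{id}$ have Lipschitz constant at most $1/2$ on $A$. Extend $u$ to $\mathbb R^d$ with the same constant by Kirszbraun's theorem. Then $\mathrm{id}+u$ is a flow taking $A$ to $g(|L|)$.

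A fixed flow changes volumes and distortions only by constant factors.

### A.2 Separation lemmas

**Lemma 1 (Small error forces separation).** *Let $F,G$ be disjoint compact sets, and let $P\subset\operatorname{int}F$ and $Q\subset\operatorname{int}G$ be $k$-thin. If $(P,Q)$ is not $K$-separable, then*

$$\mu(F\setminus E)+\mu(G\cap E)\ge bD^{-k}\qquad\text{for all }D\ge1,\ E\in\mathcal E_K(D).$$

*Proof.* Choose $\rho\in(0,1]$ so that the $2\rho$-neighborhoods of $P$ and $Q$ lie in $F$ and $G$. Then $\operatorname{dist}(P,Q)\ge4\rho$. Write $E=\bigcup_iT_i(B)$, and put

$$r=\rho/D,\qquad Z=(F\setminus E)\cup(G\cap E),\qquad Z_r=\{y:B(y,r)\subset Z\}.$$

A maximal $2r$-separated subset of $Z_r$ has at most $\mu(Z)/(\omega_dr^d)$ points. The balls of radius $2r$ around these points cover $Z_r$. Also, $Cr^{-k}$ balls of radius $r$ cover $P\cup Q$. The translations $v$ for which $(P\cup Q)+v$ meets $Z_r$ thus lie in a union of balls of radius $3r$, with total volume at most $3^dC\mu(Z)r^{-k}$.

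Suppose this bound is less than $\omega_d\rho^d$. We show that $(P,Q)$ is then $K$-separable, which proves the lemma.

Choose $|v|<\rho$ so that $P'=P+v$ and $Q'=Q+v$ avoid $Z_r$. For $y\in P'$, the ball $B(y,r)$ lies in $F$, so it must meet $E$. For $y'\in Q'$, the ball $B(y',r)$ lies in $G$, so it must meet $E^c$. Put $\eta_i=r\operatorname{Lip}(T_i^{-1})$. It follows that the compact sets

$$P_i=\{y\in P':|T_i^{-1}y|\le1+\eta_i\}$$

cover $P'$, and that $|T_i^{-1}y'|\ge1-\eta_i$ for every $i$ and every $y'\in Q'$. Moreover,

$$|T_i^{-1}y-T_i^{-1}y'|\ge\frac{4\rho}{\operatorname{Lip}(T_i)}\ge4\eta_i\qquad(y\in P',\ y'\in Q').\tag{5}$$

For each nonempty $P_i$, let $V_i$ be the union of the segments $[0,T_i^{-1}y]$ over $y\in P_i$. A point of $T_i^{-1}Q'$ on such a segment would be within $2\eta_i$ of its outer endpoint, contradicting (5). Thus the compact star-shaped set $V_i$ avoids $T_i^{-1}Q'$.

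The radial function $R$ of $V_i$ is bounded and upper semicontinuous. The positive Lipschitz functions

$$R_n(\theta)=\frac1n+\max_{|\theta'|=1}\{R(\theta')-n|\theta-\theta'|\}$$

decrease to $R$. The corresponding compact star bodies contain $V_i$ in their interiors and decrease to $V_i$, so one of them avoids $T_i^{-1}Q'$. It is the image of $B$ under the flow $z\mapsto R_n(z/|z|)z$. Apply $T_i$ and translate by $-v$. The resulting flow regions separate $P$ from $Q$. □

**Lemma 2 (An inseparable pair).** *There are a smooth domain $A$ and $m_K$-thin sets $P\subset\operatorname{int}A$ and $Q\subset A^c$ that are not $K$-separable.*

*Proof.* Let $k=\lfloor d/(K+1)\rfloor$. Checking separately whether $K+1$ divides $d$ gives

$$\max(Kk,\ d-k-1)=m_K,\qquad Kk+1\le d.$$

If $M\times\mathbb R$ embeds as an open subset of $\mathbb R^{n+1}$, then $M\times S^k\times\mathbb R\cong M\times(\mathbb R^{k+1}\setminus\{0\})$ embeds as an open subset of $\mathbb R^{n+k+1}$. By induction, $P=(S^k)^K$ embeds smoothly in $\mathbb R^{Kk+1}\subset\mathbb R^d$. Let $A$ be a small closed tube around $P$.

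Extend the $i$th projection $h_i:P\to S^k$ to a smooth map $f_i:\mathbb R^d\to\mathbb R^{k+1}$. Using the tubular retraction and a cutoff, arrange that $|f_i|=1$ on $A$ and outside a compact set. By Sard's theorem, $f_i$ has a regular value $z_i$ with $|z_i|<1/2$. The set $Q=\bigcup_if_i^{-1}(z_i)$ is a finite union of compact $(d-k-1)$-manifolds disjoint from $A$. Both $P$ and $Q$ are $m_K$-thin.

Suppose flow regions $E_1,\dots,E_K$ cover $P$ and avoid $Q$. The map $(f_i-z_i)/|f_i-z_i|$ is defined on the contractible set $E_i$, and on $P$ it is homotopic to $h_i$. Hence $h_i$ restricted to the closed set $P\cap E_i$ is homotopic to a constant $s_i$. By Borsuk's homotopy extension theorem, $h_i$ is homotopic on all of $P$ to a map $h_i'$ equal to $s_i$ on $P\cap E_i$.

The map $(h_1',\dots,h_K'):P\to P$ is homotopic to the identity. It has degree one modulo two on each component, so it is onto. However, every point of $P$ lies in some $E_i$, so the map omits $(-s_1,\dots,-s_K)$. This is a contradiction. □

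### A.3 Construction lemmas

**Lemma 3 (Squeezing).** *Let $U$ be an open neighborhood of $\Sigma_m$. For every $w\in(0,1]$, there is a flow $\Phi_w$ mapping each simplex of $\mathcal T$ onto itself, with*

$$\operatorname{Lip}(\Phi_w)\le C,\qquad\operatorname{Lip}(\Phi_w^{-1})\le C/w,\qquad\mu(\Phi_w(\Omega\setminus U))\le Cw^m.$$

*The constant does not depend on $w$.*

*Proof.* Let $\lambda_v$ be the barycentric coordinates in $\mathcal T'$, and put $t=\sum_{v\in\Sigma_m}\lambda_v$. Since $\Sigma_m=\{t=1\}$, there is $\theta\in(0,1)$ with $\Omega\setminus U\subset W:=\{t\le\theta\}$. Fix a subdivision $\mathcal S$ of $\mathcal T'$ in which $W$ is a subcomplex.

Set $a_v=1$ for $v\in\Sigma_m$ and $a_v=w$ otherwise. Define $R:\Omega\to\Omega$ by

$$\lambda_v(Rx)=\frac{\lambda_v(x)}{a_vN(x)},\qquad N(x)=\sum_v\frac{\lambda_v(x)}{a_v}\in[1,1/w].$$

This homeomorphism maps each simplex of $\mathcal T'$ projectively onto itself. It therefore carries $\mathcal S$ to another subdivision by affine simplices. Let $\Phi_w$ agree with $R$ at the vertices of $\mathcal S$ and be affine on its simplices. Then $\Phi_w$ is a homeomorphism, and $\Phi_w(\sigma)=R(\sigma)$ for every $\sigma\in\mathcal S$.

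The triangulation $\mathcal S$ is fixed, and all vertex images lie in $\Omega$. Hence $\Phi_w$ is $C$-Lipschitz on the convex set $\Omega$.

For the inverse, take a $d$-simplex $[x_0,\dots,x_d]$ of $\mathcal S$, and write a point of its image as $y=\sum_l\beta_lRx_l$. Let $v$ range over the vertices of the enclosing $d$-simplex of $\mathcal T'$. Then

$$a_v\lambda_v(y)=\sum_l\lambda_v(x_l)\frac{\beta_l}{N(x_l)}.$$

The matrix $(\lambda_v(x_l))$ is invertible and independent of $w$. Since $a_v\le1$ and $N(x_l)\le1/w$, each $\beta_l$ is $(C/w)$-Lipschitz in $y$. So is $\Phi_w^{-1}(y)=\sum_l\beta_lx_l$. Convexity extends this bound to all of $\Omega$.

For $x\in W$,

$$t(Rx)=\frac{t(x)}{t(x)+(1-t(x))/w}\le\frac{\theta w}{1-\theta}.$$

Each $d$-simplex of $\mathcal T'$ has exactly $m$ vertices in $\Sigma_m$. On $\Phi_w(W)=R(W)$, all $m$ corresponding coordinates are $O(w)$. This proves the volume bound.

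Finally, place the origin in $\operatorname{int}\Omega$, and set $\Phi_w(sy)=s\Phi_w(y)$ for $y\in\partial\Omega$ and $s\ge1$. The inverse has the same form. This extension changes each Lipschitz bound by a factor depending only on $\Omega$. □

**Lemma 4 (Engulfing).** *Let $A\subset\operatorname{int}\Omega$ be a PL domain and a subcomplex of $\mathcal T$. If $1\le m\le K(d-m)$, there are at most $K$ PL $d$-balls in $\Omega$ whose union agrees with $A$ on a neighborhood of $\Sigma_m$.*

*Proof.* Put $j=d-m$, $\Sigma=\Sigma_m$, $\Sigma_A=\Sigma\cap A$ and $\Sigma_\partial=\Sigma\cap\partial A$.

*Step 1: a collar.* A simplex $\xi$ of $\Sigma_\partial$ is a chain $\sigma_0<\dots<\sigma_l$ of simplices of $\partial A$, each of dimension greater than $d-m$. Its link in $\Sigma_A$ is a join $J*\Lambda$. Here $J$ comes from proper faces of $\sigma_l$, and $\Lambda$ comes from all simplices of $A$ properly containing $\sigma_l$.

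The complex $\Lambda$ is isomorphic to a subdivision of the link of $\sigma_l$ in $A$, so it is a PL ball. The link of $\xi$ in $\Sigma_\partial$ is $J*\partial\Lambda$. A ball is a cone on its boundary. Hence the star of $\xi$ in $\Sigma_A$ is PL homeomorphic to a cone whose base is its star in $\Sigma_\partial$.

Thus $\Sigma_\partial$ is locally collared in $\Sigma_A$. By (F4), we can write

$$\Sigma_A=\Sigma^\circ\cup(\Sigma_\partial\times[0,1]),$$

where $\Sigma_\partial\times\{0\}=\Sigma_\partial$, and $\Sigma^\circ\subset\operatorname{int}A$ is a compact polyhedron meeting the collar in $\Sigma_\partial\times\{1\}$. The collar is empty when $m=1$.

*Step 2: pieces with small cores.* Triangulate $\Sigma^\circ$ and subdivide barycentrically. Label each new vertex by the dimension, in $\{0,\dots,m-1\}$, of the simplex it represents. The vertices of a simplex have distinct labels. Since $m\le Kj$, the labels can be split into $K$ groups of size at most $j$.

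Let $S_i$ be the full subcomplex on group $i$, so that $\dim S_i\le j-1$. Discard empty $S_i$. Let $t_i$ sum the barycentric coordinates in group $i$. The sets $P_i^\circ=\{t_i\ge1/(K+1)\}$ cover $\Sigma^\circ$. Form $P_i$ by adding to $P_i^\circ$ every collar segment that ends in it. Then

$$\bigcup_iP_i=\Sigma_A,\qquad P_i\searrow P_i^\circ\searrow S_i\subset\operatorname{int}A,$$

by (F5).

*Step 3: cones.* A simplex of $S_i$ and a simplex of $\Sigma$ together span an affine space of dimension at most $(j-1)+(m-1)+1=d-1$. Choose $o\in\operatorname{int}\Omega$ outside these finitely many spaces. A line through $o$ and a point of $S_i$ then meets $\Sigma$ only at that point.

Since $S_i\subset\Sigma$, the segments from $o$ to $S_i$ form an embedded cone $\Gamma_i$, with $\Gamma_i\cap\Sigma=S_i$. By (F5),

$$Z_i:=P_i\cup\Gamma_i\searrow\Gamma_i\searrow o.$$

*Step 4: thickening.* The compact polyhedron $Q=\Sigma\setminus\operatorname{int}A$ avoids all the cones. By (F1) and (F2), it has a regular neighborhood $N$ in $\mathbb R^d\setminus\operatorname{int}A$ that also avoids them. Let $M$ be the closure of $\mathbb R^d\setminus N$. By (F2), this is a PL $d$-manifold. It contains $A$ and every $Z_i$.

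There is an open set $V\supset Q$ with $V\setminus N=V\cap\operatorname{int}A$. Hence $M$ agrees with $A$ on $V\cup\operatorname{int}A$, which is a neighborhood of $\Sigma$.

Let $E_i\subset\Omega$ be a small regular neighborhood of $Z_i$ in $M$. By (F1), it is a PL $d$-ball. The union of the $E_i$ lies in $M$ and contains a neighborhood in $M$ of $\Sigma_A=\Sigma\cap M$. It therefore agrees with $M$, and so with $A$, near $\Sigma$. □

**Lemma 5 (Restoring coverage).** *Under Assumption 1, let $E\in\mathcal E_K(D)$ satisfy $\mu(E\triangle A)\le\varepsilon$, with $\varepsilon$ sufficiently small. Then some $E'\in\mathcal E_K(4D)$ has $\pi(E')\ge1-\alpha$ and $\mu(E'\triangle A)\le C\varepsilon$.*

*Proof.* Take a compactly supported smooth vector field pointing strictly outward along $\partial A$, and let $\psi_s$ be its time-$s$ map. For small $s\ge0$, both $\psi_s$ and its inverse are $2$-Lipschitz. Since $p=c>0$ on $\partial A$,

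$$\pi(\psi_sA)\ge1-\alpha+bs,\qquad\mu(\psi_sA\triangle A)\le Cs.$$

Also, $\mu(\psi_sE\triangle\psi_sA)\le2^d\varepsilon$. Take $s=2^d\|p\|_\infty\varepsilon/b$ and $E'=\psi_sE$. □

### A.4 Proof of Theorem 1 and Corollary 1

*Part (i).* Straighten $A$, and triangulate a large simplex with $A$ as a subcomplex in its interior. Apply Lemma 4 with $m=m_K$. By (F3), we obtain a fixed union $E^0$ of at most $K$ flow regions, with $E^0\triangle A\subset\Omega\setminus U$ for an open neighborhood $U$ of $\Sigma_m$.

The map $\Phi_w$ of Lemma 3 preserves $A$. Therefore

$$\Phi_w(E^0)\in\mathcal E_K(C/w),\qquad\mu(\Phi_w(E^0)\triangle A)\le Cw^{m_K}.\tag{6}$$

Undoing the straightening changes only the constants, so this approximation bound holds for every smooth domain. For large $D$, choose $w$ proportional to $1/D$ and apply Lemma 5. For bounded $D$, use a large round ball and increase $C$.

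*Part (ii).* Take $A,P,Q$ from Lemma 2. Choose a smooth, compactly supported $q\ge0$ with regular value $1$ and $\{q\ge1\}=A$. By adding a bump inside $A$, or distant bumps of height below one, arrange that $\int_Aq=(1-\alpha)\int q$. Then $p=q/\int q$ satisfies Assumption 1.

Let $F\subset\operatorname{int}A$ and $G\subset A^c$ be compact neighborhoods of $P$ and $Q$. Lemma 1 and (4) give (3).

For Corollary 1, apply (3) to $\widehat C(X)$ and take expectations. Independence gives $\mathbb E\,\pi(\widehat C(X))=\mathbb P\{Y\in\widehat C(X)\}\ge1-\alpha$. □

### A.5 Proof of Theorem 2

A compactly supported vector field pointing inward along $\partial F$ and $\partial G$ gives a flow taking $F$ into $\operatorname{int}F$ and $G$ into $\operatorname{int}G$. The definition of $\nu$ is therefore unchanged if we allow $P\subset F$ and $Q\subset G$.

If no $\nu$ exists, the $d$-thin pair $(F,G)$ is itself $K$-separable, and $e_K(D)=0$ for large $D$. Otherwise, Lemma 1 gives $e_K(D)\ge bD^{-\nu}$. Applying (6) to the domain $F$ gives $e_K(D)\le CD^{-m_K}$, so $\nu\ge m_K\ge1$.

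For the matching upper bound, straighten $F\cup G$, and triangulate a large simplex with $F$ and $G$ as subcomplexes. The sets $\Sigma_\nu\cap F$ and $\Sigma_\nu\cap G$ are $(\nu-1)$-thin. By minimality of $\nu$, a union $E^0$ of at most $K$ flow regions separates them. The compact set

$$(F\setminus\operatorname{int}E^0)\cup(G\cap E^0)$$

then avoids $\Sigma_\nu$. Apply Lemma 3 with $U$ equal to its complement. Since $\Phi_w$ preserves $F$ and $G$, the region $\Phi_w(E^0)\in\mathcal E_K(C/w)$ has error at most $Cw^\nu$. Choose $w$ proportional to $1/D$. □

### A.6 Proof of Proposition 1

By Alexander duality, there are reduced polyhedral cycles modulo two, $P\subset\operatorname{int}A$ of dimension $k$ and $Q\subset A^c$ of dimension $d-1-k$, with linking number one. In particular, $P$ does not bound in $\mathbb R^d\setminus Q$. No contractible set can contain $P$ and avoid $Q$, so the pair is not $1$-separable. Lemma 1 and (4) give the lower bound.

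For the upper bound, it suffices to approximate $A^{(k)}$, transport the result to $A$, and apply Lemma 5. For $0<w\le1/2$, let $\varphi_w$ interpolate linearly between the values $0,w,1$ at $0,1/2,1$, and let $\varphi_w(s)=s$ for $s\ge1$. In any positive dimension, the map

$$\chi_w(z)=\varphi_w(\|z\|_\infty)\,z/\|z\|_\infty$$

is $O(1)$-Lipschitz, and its inverse is $O(1/w)$-Lipschitz.

*Closing the hole.* If $k\le d-2$, attach the handle $[-1,1]^{k+1}\times[-\frac12,\frac12]^{d-k-1}$ to $A^{(k)}$. The result is a PL manifold collapsing to the disc $[-2,2]^{k+1}\times\{0\}$, so it is a ball. Apply $\chi_w$ to the last $d-k-1$ coordinates. This preserves $A^{(k)}$ and leaves error $O(w^{d-k-1})$.

*Opening the hole.* If $k\ge1$, write $u=(u_0,u')$ and remove $\{u_0>0,\ \|u'\|_\infty<1/2\}$ from $A^{(k)}$. The first factor becomes a cubical shell with one straight channel cut through it, which is a PL ball. The product is therefore a ball. Apply $\chi_w$ to $u'$. This preserves $A^{(k)}$ and leaves error $O(w^k)$.

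By (F3), both constructions give flow regions of distortion $O(1/w)$. Use the one with the larger exponent. □

### A.7 Proof of Proposition 2

Put $\delta=\mu(E)-\mu(A)$. We may assume that $\delta$ is below a small constant. Partition $A$ into nonempty unions of components $A_0,\dots,A_K$, at mutual distance at least $3g>0$. Choose closed balls $F_l\subset\operatorname{int}A_l$ of equal volume $v>0$.

By (4), $E$ covers at least half of each $F_l$. By the pigeonhole principle, one flow region covers volume at least $v/(2K)$ in two of these balls, say $F_0$ and $F_1$. Rescale its latent space so that its flow $T$ preserves volume. The latent ball $B'$ then has volume at most $\mu(A)+\delta$, and hence bounded diameter.

Partition $B'$ into $V_1,V_2,V_3$ according to whether $\operatorname{dist}(Tz,A_0)$ is below $g$, above $2g$, or in $[g,2g]$. The first two parts have volume at least $v/(2K)$ and are at distance at least $g/\operatorname{Lip}(T)$. For every measurable three-part partition of a convex body $B'$, Lovász & Simonovits (1990) give

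$$\mu(V_3)\ge\frac{\operatorname{dist}(V_1,V_2)}{\operatorname{diam}B'}\min\{\mu(V_1),\mu(V_2)\}.$$

Thus $E$ has volume at least $b/\operatorname{Lip}(T)$ in the compact set $\{g\le\operatorname{dist}(\cdot,A_0)\le2g\}\subset A^c$. By (4), $\delta\ge b/\operatorname{Lip}(T)$.

Almost everywhere, the singular values of the derivative of $T$ have product one, and each is at least $1/\operatorname{Lip}(T^{-1})$. Hence $\operatorname{Lip}(T)\le\operatorname{Lip}(T^{-1})^{d-1}$. This gives $\operatorname{Lip}(T)\le D^{(d-1)/d}$ and completes the proof. □
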